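# Tight Sample Complexity of Reserve Price Optimization for First Price Auctions with Heavy-Tailed Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Lahaie, Schneider and Ye reduce the noise in first-price reserve experiments by discarding the highest bids. Their justification is *diminishing sensitivity*: bidders with higher values react less to the reserve. We determine how much this assumption is worth.

Suppose that values lie in $[0,H]$, that the monopoly price is at most $1$, and that a participating bidder never lowers its bid when the reserve rises. Let $\Lambda=\log_2\min\{H,1/\varepsilon\}$, with $H\ge 8$ and $\varepsilon$ small. When the highest bid has diminishing sensitivity, finding a reserve with revenue within $\varepsilon$ of optimal takes $\Theta(\varepsilon^{-3}\Lambda)$ auctions. When we know only that the bid rises no faster than the reserve, it takes $\Theta(\varepsilon^{-3}\Lambda^2)$. With neither assumption, it takes $\Omega(\varepsilon^{-3}H)$. The lower bounds hold even if the demand curve is known exactly. The upper bounds truncate at many quantiles simultaneously and require neither a demand model nor smoothness. We also find the minimax error of estimating the discrete gradient of the bidding component of revenue.

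## 1 Introduction

In a first-price auction, a reserve raises revenue by changing what bidders bid. A seller who does not know how bidders respond must learn this by experiment. The experiments are noisy when a few impressions attract bids far above any sensible reserve, because those bids dominate the variance of revenue.

Feng, Lahaie, Schneider and Ye [1] model the response by an unknown bidding function and run gradient ascent on the reserve. Under diminishing sensitivity, they estimate gradients after cutting off the bids above a chosen quantile. They bound the bias and variance of this estimator, and it performs well in their experiments. They give no lower bounds.

We ask how much of the cost of large bids can be removed by any method. The question requires two scales, the range of values and the range of useful reserves. We let values be as large as $H$ and assume that the monopoly price, meaning the best posted price, is at most $1$. In the normalization of [1], values lie in $[0,1]$ and the monopoly price is at most $1/H$. We make no other assumption on the value distribution. The variance of a bid can be of order $H$, and even its mean can grow with $H$.

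### Our Results

Let $\Lambda=\log_2\min\{H,1/\varepsilon\}$. For $H\ge8$ and $\varepsilon$ below an absolute constant, we bound the number of adaptively chosen auctions needed to find an $\varepsilon$-optimal reserve with probability $2/3$ (Theorems 3.2 and 5.4).

| Response of the highest bid to a reserve increase of $\delta$ | Auctions needed |
|---|---|
| Nonnegative, and nonincreasing in the value | $\Theta(\varepsilon^{-3}\Lambda)$ |
| Between $0$ and $\delta$ | $\Theta(\varepsilon^{-3}\Lambda^2)$ |
| Nonnegative | $\Omega(\varepsilon^{-3}H)$ |

Under diminishing sensitivity, arbitrarily large values therefore cost one logarithmic factor. No method avoids this factor, even with a perfect demand model. Most of the gain comes from the fact that the response is bounded. Its monotonicity in the value saves exactly one further logarithm.

That last saving is lost when many bidders are merged into one representative bidder, as in [1]. With an unrestricted number of independent bidders, each with diminishing sensitivity, the complexity is $\Theta(\varepsilon^{-3}\Lambda^2)$ (Corollary 5.5).

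We also solve the discrete gradient problem of [1] for the bidding component in the first two classes. With $n$ auctions at each of two reserves in $[0,1]$ at distance $\delta$, the minimax mean squared error is $\Theta(\min\{1,(n\delta^2)^{-2/3},H/(n\delta^2)\})$ (Theorem 4.2).

Our optimization results concern global optimality, whereas those of [1] concern stationary points of a smooth revenue curve. We make no attempt to optimize constants, and ours are large.

### Related Work

Posted pricing is the special case in which every participant bids the reserve. For values in $[0,1]$, the exponent $3$ goes back to Kleinberg and Leighton [2] and was established for pricing queries by Paes Leme et al. [3]. Chen et al. [4] study uniform pricing. Bubeck et al. [5] and Tang et al. [6] study how pricing guarantees depend on the scale of values. In posted pricing, a bound on the monopoly price makes the upper tail harmless, since nobody pays more than the price. In a first-price auction, the tail contributes to revenue and moves with the reserve. Chawla et al. [7] infer counterfactual revenue from equilibrium bids, while we follow [1] in not assuming equilibrium.

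Bandit algorithms for heavy tails [8, 9] assume a bounded moment of order greater than one. Our class has no such bound uniformly in $H$. For two-sample experiments, Athey et al. [10] exploit structure in quantile treatment effects to cope with heavy tails.

Several of our tools are borrowed. The decomposition into demand and bidding components, and truncation by quantile, come from [1]. Comparing a statistic on a batch with its average on the two halves is a device from multilevel Monte Carlo [11, 12]. Using a different spatial resolution for each term is a form of chaining [13]. Our search draws on median elimination [14] and on lazy evaluation of paths [15]. To our knowledge, the multiscale lower bound, the summed sensitivity inequality in Lemma 4.1(c), and the recursion that attains the exact power of the logarithm are new.

## 2 Preliminaries

As in [1], a representative bidder stands for the highest bid. Its value $v\in[0,H]$ is drawn from $F$ independently in each auction. Let $D(r)=\Pr[v\ge r]$. We assume throughout that $H\ge8$ and that $rD(r)$ has a maximizer in $[0,1]$. In particular,
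$$D(x)\le 1/x\qquad\text{for all }x>0.\tag{1}$$

A *bidding function* $b(r,v)$ is nondecreasing in $v$, equals $0$ for $v<r$, and lies in $[r,v]$ for $v\ge r$. An *instance* is a pair $(F,b)$. Write $e(r,v)=(b(r,v)-r)^+$ and $E(r)=\mathbb E\,e(r,v)$. The revenue is
$$\mu(r)=\mathbb E\,b(r,v)=E(r)+rD(r).$$

The seller chooses reserves adaptively and observes each resulting bid. The *sample complexity* of a class of instances is the smallest $N$ such that some algorithm using at most $N$ auctions returns, on every instance in the class, a reserve $\hat r$ with $\mu(\hat r)\ge\sup_r\mu(r)-\varepsilon$ with probability at least $2/3$. We assume that $\varepsilon$ is below a sufficiently small absolute constant.

### Response Models

**Definition 2.1.** For $r<r'\le v$, call $b(r',v)-b(r,v)$ the *response*. A bidding function has

- *monotone response* if the response is always nonnegative;
- *bounded sensitivity* if it always lies in $[0,r'-r]$;
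- *diminishing sensitivity* if it is always nonnegative and is nonincreasing in $v$.

Nonnegativity is not part of the definition of diminishing sensitivity in [1], but their analysis of quantile truncation uses it. At $v=r'$, the response is $r'-b(r,r')\le r'-r$. Diminishing sensitivity therefore implies bounded sensitivity.

## 3 Lower Bounds

The hard instances divide a revenue gain among bands of values. Band $k$ has values of order $2^k$ and probability of order $2^{-k}$. We perturb its bids on an interval of reserves whose width is proportional to $2^k$. Every band then contributes equally to the gain and equally to the seller's information. The gain grows linearly in the size of the perturbations, while the information grows as its cube, so dividing the gain helps to hide it.

**Parameters.** Let $\mathcal K$ be a set of $L$ consecutive integers $k\ge2$ with $2^{k+1}\le H$. We use one of three choices of slopes:

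- **(D)** $a=1/L$ and $s_k=1-(k-\min\mathcal K)/L$.
- **(B)** $a=s_k=1$.
- **(M)** $L=1$ and $a=s_k=2^{k-2}$.

Let $\pi_k=2^{-k}/32$ and $\sigma=\sum_{k\in\mathcal K}\pi_k(s_k-a/2)$. In each case, $\sigma\le1/64$.

**Values.** With probability $\pi_k$, the value is in band $k$, meaning $v=2^k(1+u)$ with $u$ uniform on $[0,1)$. The remaining mass lies in $\{0\}\cup[1/2,1]$ and satisfies
$$\Pr[r\le v\le1]=\frac1{4r}-\sigma\qquad(1/2\le r\le1).$$

**Bids.** Choose $1$-Lipschitz functions $\psi_k:[0,\infty)\to[0,1/2]$ that vanish at $0$ and are constant on $[1,\infty)$. Write $\bar r=\min\{r,1\}$. In band $k$, set
$$\phi(r,v)=\frac v2+(s_k-au)\,\bar r+a\min\{u,1-u\}\,\psi_k(r).\tag{2}$$
Below the bands, set $\phi=0$. Above them, set $\phi=v/2+(s_{\max\mathcal K}-a)\bar r$. For $v\ge r$, let $b(r,v)=\max\{r,\phi(r,v)\}$.

The *null instance* has every $\psi_k=0$, and we write $\mu^0$ for its revenue. The distribution $F$ does not depend on the functions $\psi_k$.

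**Lemma 3.1.**

(a) The pair $(F,b)$ is an instance. It has diminishing sensitivity under (D), bounded sensitivity under (B), and monotone response under (M).

(b) Every reserve in $[1/2,1]$ maximizes $\mu^0$. For $r\le1$,
$$\mu(r)=\mu^0(r)+\frac a{128}\sum_k2^{-k}\psi_k(r).$$

(c) For $r\le1$, the Kullback–Leibler divergence of the null bid distribution from the perturbed one is at most $\frac{a^2}2\sum_k8^{-k}\psi_k(r)^2$.

Under diminishing sensitivity, the bands must share one unit of slope, which forces $a=1/L$. Under bounded sensitivity, each band has its own unit. This accounts for the difference between the first two bounds below.

**Theorem 3.2.** The sample complexity is $\Omega(\varepsilon^{-3}\Lambda)$ under diminishing sensitivity, $\Omega(\varepsilon^{-3}\Lambda^2)$ under bounded sensitivity, and $\Omega(\varepsilon^{-3}H)$ under monotone response. These bounds hold even if the seller knows $F$.

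The proofs are in Appendices B.1 and B.2.

## 4 Multilevel Quantile Truncation

### 4.1 Decomposing the Bidding Component

Consider $n$ auctions at reserve $r$, and let $t$ be their third largest value, with $t=0$ if $n\le2$. Define
$$W_n(r)=\frac1n\sum_{i=1}^n e(r,\min\{v_i,t\}).$$
Since $e(r,\cdot)$ is nondecreasing, the seller can compute $W_n$ by capping every excess bid at the third largest one.

For a batch of $2^k$ auctions, $k\ge1$, let $Y_k(r)$ be $W_{2^k}(r)$ minus the average of the statistics $W_{2^{k-1}}(r)$ of its two halves. We call $E_k(r)=\mathbb E\,Y_k(r)$ the $k$th *level*, and write $E_{(\ell,h]}=\sum_{\ell<k\le h}E_k$.

**Lemma 4.1.** Under bounded sensitivity:

(a) $E$ is nonincreasing and $1$-Lipschitz, $E=\sum_{k\ge1}E_k$, and $\mathbb E\,Y_k(r)^2\le48$.

(b) $E_k$ is $4\cdot2^{-k}$-Lipschitz. Hence $E_{(\ell,h]}$ varies by at most $4\theta$ on any interval of length $2^\ell\theta$, also when $h=\infty$.

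Under diminishing sensitivity, in addition:

(c) Each $E_k$ is nonincreasing, and for $r<r'$,
$$\sum_{k\ge1}2^k\big(E_k(r)-E_k(r')\big)\le4(r'-r).$$

A sample of level $k$ takes $2^k$ auctions. By (b), the level also changes $2^k$ times more slowly, so it can be sampled at correspondingly fewer reserves. Part (c) says that the levels cannot all change at their maximal rates together.

### 4.2 Estimating the Discrete Gradient

**Theorem 4.2.** Let $0\le r^-<r^+\le1$ and $\delta=r^+-r^-$. Given $n$ auctions at each of these reserves, the minimax mean squared error for estimating $(E(r^+)-E(r^-))/\delta$ is
$$\Theta\Big(\min\Big\{1,\ (n\delta^2)^{-2/3},\ \frac H{n\delta^2}\Big\}\Big)$$
under either diminishing or bounded sensitivity. The lower bound holds even if $F$ is known.

For comparison, the leading terms in [1, Theorem 4.3] bound the bias by $1-q$ and the variance by about $F^{-1}(q)^2/(n\delta^2)$, where $q$ is the truncation quantile. Under (1), optimizing these terms gives $(n\delta^2)^{-1/2}$. Theorem 4.2 improves the exponent to $2/3$ and shows that this is the limit for large $H$.

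When $H\ge1/\varepsilon$, estimating even the single difference $E(1)-E(1/2)$ with root mean squared error $\varepsilon$ thus takes order $\varepsilon^{-3}$ auctions. Repeating such an estimate along a grid of spacing $\varepsilon$ would take $\varepsilon^{-4}$. The next section finds a global optimum at only a logarithmic multiple of the cost of one difference.

## 5 Searching for the Reserve

Set $p=1$ under diminishing sensitivity and $p=2$ under bounded sensitivity. Let $\eta_0$ be the largest power of two that is at most $\varepsilon/9$, and let
$$K=\min\{\lceil\log_2H\rceil,\ \log_2(1/\eta_0)\}=\Theta(\Lambda).$$
Dyadic intervals are half-open. We interpret a negative reserve as the reserve $0$, which preserves Lemma 4.1.

### 5.1 Sharing Auctions

To obtain the exact logarithm, different levels must reuse the same auctions. We account for this with a quadratic cost.

The *sites* are the multiples of $\eta_0^2$ in $[-1,1)$. A *table* holds an independent infinite sequence of auctions at each site. An auction is run only when it is first inspected.

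A *read* of a dyadic window $J$ at density $\lambda$ inspects the first $\lambda\eta_0^2$ auctions at every site of $J$. We require $|J|\ge\eta_0^2$ and that $\lambda$ be a multiple of $\eta_0^{-3}$. For $k\le K$, the auctions at each site then divide into batches of size $2^k$. Averaging $Y_k$ over all these batches gives an estimate $\hat E_k(J,\lambda)$. Its mean is the average of $E_k$ over the sites of $J$, and
$$\operatorname{Var}\hat E_k(J,\lambda)\le\frac{48\cdot2^k}{\lambda|J|}.\tag{3}$$

The *cost* of the read is $\lambda^2|J|$, and costs add. If $\lambda_{\max}(r)$ is the largest density of any read covering $r$, then Cauchy–Schwarz gives
$$\text{number of auctions run}=\int_{-1}^1\lambda_{\max}(r)\,dr\le\sqrt{2\cdot\text{total cost}}.\tag{4}$$

Splitting every sequence by residues modulo $R$ gives $R$ independent *subtables*. A read of a subtable at density $\lambda$ is charged as a read of the table at density $R\lambda$.

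### 5.2 A Recursive Task

A *task* consists of levels $0\le\ell<h\le K$, a precision $\eta$, and a dyadic interval $I\subseteq[0,1)$ of length $2^h\eta$. We write $m=h-\ell$ and require $\eta$ to be a power of two with $\eta_0m^2/K^2\le\eta\le\eta_0$.

The *input* is a finite nonempty set $S\subset I$ and a known function $c:S\to\mathbb R$. The goal is to maximize
$$f=c+E_{(\ell,h]}$$
over $S$, to within $\eta$.

Fix a power of two $B\ge256$ such that $R=\lceil\log_{10}(100B)\rceil$ satisfies $16\cdot64^6R^3\le B$. Put
$$\alpha=\eta/64,\qquad\gamma=\alpha/B,\qquad q=B^{-6},$$
and let $\kappa$ be the largest power of two that is at most $q\alpha/(4000B)$. The symbol $C_B$ denotes constants depending only on $B$.

We use two estimators, both determined by the table and independent of the input. The first is accurate everywhere, but we can afford to evaluate it only at selected points.

**Lemma 5.1.** Let $\ell\le\ell'<h'\le h$ and $G=E_{(\ell',h']}$. There is an estimator $\tilde G$ with
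$$\Pr\Big[\sup_I|\tilde G-G|>\gamma\Big]\le\frac1{100B}.$$
Evaluating it at one point costs at most $C_Bm^2\eta^{-6}\cdot2^{h'}\gamma$.

The second is available everywhere, but is accurate only on average.

**Lemma 5.2.** At cost $C_Bm^{2p}\eta^{-6}|I|$, one can compute, for every $T=E_{(\ell',h]}$ with $\ell\le\ell'\le h$, an estimator $\hat T$ on $I$ such that:

(a) $\mathbb E\,(T(x)-\hat T(x))^+\le40\kappa$ for every $x\in I$;

(b) $\mathbb E\,|\hat T(x)-T(x)|\le40\kappa$ when $x$ is uniform on $I$.

Part (b) is where diminishing sensitivity saves a logarithm.

The algorithm divides the levels into $B$ blocks and processes them from low to high. In each block, it first solves every part of $I$ roughly. It then solves only the most promising fraction $q$ accurately. If the optimum is discarded, many retained parts must be nearly optimal, so a random one is saved as a finalist.

> **Algorithm 1: Search$(\ell,h,\eta,I;\,S,c)$**
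>
> If $m<12B\log_2B$, apply Lemma 5.1 to $G=E_{(\ell,h]}$ and return a maximizer of $c+\tilde G$ on $S$.
>
> Otherwise, choose $\ell=\ell_0<\dots<\ell_B=h$ with gaps in $[m/(2B),2m/B]$. Let $G_i=E_{(\ell_{i-1},\ell_i]}$ and $T_i=E_{(\ell_i,h]}$, with estimators $\tilde G_i$ and $\hat T_i$. Set $S_0=S$, $c_0=c$, and let $\rho_0:S_0\to S$ be the identity.
>
> At stage $i$, the *coarse* and *fine* cells are the dyadic subintervals of $I$ of lengths $2^{\ell_i}\alpha$ and $2^{\ell_i}\gamma$. Let $M_i$ be the number of coarse cells. For a cell $J$ of length $2^{\ell_i}\theta$ that meets $S_{i-1}$, the subroutine Best$(J)$ runs Search$(\ell_{i-1},\ell_i,\theta,J;\,S_{i-1}\cap J,c_{i-1})$ on each of $R$ subtables, with fresh coins. It returns the output with the largest $c_{i-1}+\tilde G_i$.
>
> For $i=1,\dots,B$:
>
> 1. Draw a uniform point $u_J$ in every coarse cell $J$. If $J$ meets $S_{i-1}$, compute $x_J=\text{Best}(J)$ and give $J$ the score $c_{i-1}(x_J)+\tilde G_i(x_J)+\hat T_i(u_J)$.
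> 2. If $i=B$, make every $\rho_{i-1}(x_J)$ a finalist and leave the loop.
> 3. Keep the $qM_i$ highest-scoring cells, or all scored cells if there are fewer. Choose a kept cell $J$ uniformly at random and make $\rho_{i-1}(x_J)$ a finalist.
> 4. For each fine cell $J'$ that lies in a kept cell and meets $S_{i-1}$, compute $y=\text{Best}(J')$. Put the left endpoint $z$ of $J'$ into $S_i$, with $c_i(z)=c_{i-1}(y)+\tilde G_i(y)$ and $\rho_i(z)=\rho_{i-1}(y)$.
>
> Return the finalist with the largest $c+\sum_i\tilde G_i$.

Since auctions are reused, the input of a recursive call depends on the table that the call reads. The guarantee must therefore hold uniformly over inputs.

**Proposition 5.3.** There is an absolute constant $A$ such that Algorithm 1 always costs at most $Am^{2p}\eta^{-6}|I|$. Moreover, for every fixed $r^*\in I$, there is a nonnegative function $\beta$ of the table alone, with $\mathbb E\beta\le1/10$, that has the following property. For every table and every input with $r^*\in S$, the output $\hat r$ satisfies
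$$\Pr_{\text{coins}}\big[f(\hat r)<f(r^*)-\eta\big]\le\beta.$$

Combining this with a direct estimate of demand gives the matching upper bounds.

**Theorem 5.4.** The sample complexity is $O(\varepsilon^{-3}\Lambda)$ under diminishing sensitivity and $O(\varepsilon^{-3}\Lambda^2)$ under bounded sensitivity. The algorithm does not need to know $F$.

**Corollary 5.5.** Consider markets with any number of independent bidders, each with diminishing sensitivity. Suppose that the distribution of the highest value satisfies the assumptions of Section 2, and that the seller observes the highest bid. The sample complexity is $\Theta(\varepsilon^{-3}\Lambda^2)$. The lower bound uses fewer than $\Lambda$ bidders.

## References

[1] Z. Feng, S. Lahaie, J. Schneider and J. Ye. Reserve price optimization for first price auctions. arXiv:2006.06519, 2020.

[2] R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. FOCS, 2003.

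[3] R. Paes Leme, B. Sivan, Y. Teng and P. Worah. Pricing query complexity of revenue maximization. arXiv:2111.03158.

[4] H. Chen, Y. Jin, P. Lu and C. Zhang. The query complexity of uniform pricing. arXiv:2507.12733.

[5] S. Bubeck, N. Devanur, Z. Huang and R. Niazadeh. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700.

[6] W. Tang, Y. Wang and M. Zhang. Pricing query complexity of multiplicative revenue approximation. arXiv:2602.10483.

[7] S. Chawla, J. Hartline and D. Nekipelov. A/B testing of auctions. arXiv:1606.00908.

[8] S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. arXiv:1209.1727.

[9] S. Lu, G. Wang, Y. Hu and L. Zhang. Optimal algorithms for Lipschitz bandits with heavy-tailed rewards. ICML, 2019.

[10] S. Athey, P. Bickel, A. Chen, G. Imbens and M. Pollmann. Semiparametric estimation of treatment effects in randomized experiments. arXiv:2109.02603.

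[11] M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.

[12] J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.

[13] N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.

[14] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[15] C. Dellin and S. Srinivasa. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. ICAPS, 2016.

# Appendix

## A Markets with Several Bidders

*Proof of Corollary 5.5.* Each bidder's excess bid is nonincreasing and $1$-Lipschitz in $r$, by (5) below. The same is true of the highest excess bid for every value profile, and hence of its quantile function $Q_r(u)$ for each $u$. Also, $Q_r(u)$ is at most the $u$-quantile of the highest value.

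The proof of Lemma 4.1(a,b) therefore applies with uniform ranks in place of values and $Q_r$ in place of $e(r,\cdot)$. The proof of Theorem 5.4 for $p=2$ uses only these two parts, the identity $\mu=E+rD$, and the fact that the highest bid is at most the highest value. This gives the upper bound.

For the lower bound, take the instances of type (B) from Appendix B.2. Introduce one bidder for each band $k$. Its value is uniform in that band with probability $\pi_k/(1-\sum_{j>k}\pi_j)$ and is $0$ otherwise. It uses the bidding function of Section 3 for the single band $k$, with $a=s_k=1$. This is case (D) with $L=1$, so it has diminishing sensitivity. Add one bidder whose value follows $F$ conditioned on $[0,1]$ and who bids the reserve whenever it can.

The highest value has law $F$. Every bidder agrees with $b$ on its own values, and $b$ is nondecreasing in $v$, so the highest bid is $b(r,\max_iv_i)$. Theorem 3.2 applies, and there are $L+1<\Lambda$ bidders. ∎

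## B Omitted Proofs

### B.1 Proof of Lemma 3.1

In all three cases, $a\le s_k\le2^{k-2}$ and $s_{k+1}\ge s_k-a$.

**(a)** For $r>1$, only bands with $2^{k+1}>r$ contribute to demand, so $rD(r)\le1/8$. Since $D(1)\ge1/4-\sigma>1/8$, the monopoly price lies in $[0,1]$.

In band $k$, for almost every $r<1$,
$$\partial_r\phi=s_k-au+a\min\{u,1-u\}\psi_k'(r).$$
This is nonincreasing in $u$ and runs from $s_k$ at $u=0$ to $s_k-a$ at $u=1$. Thus $v/2\le\phi\le v/2+s_k\le v$.

The slope of $\phi$ in $u$ is $2^{k-1}-a\bar r\pm a\psi_k(r)>0$. Between bands $k$ and $k+1$, the function jumps by $(s_{k+1}-s_k+a)\bar r\ge0$. Hence $b$ is a bidding function.

For $r<1$ and $v>r$, we have $\partial_rb=1$ below the bands and $\partial_rb=\partial_r\phi$ elsewhere. This derivative is always nonnegative. Under (B), it is at most $1$. Under (D), it decreases from $1$ to $0$ as $v$ crosses the bands.

For $r>1$, the function $\phi$ does not depend on $r$. Then $\partial_rb=\mathbf 1\{\phi<r\}$ almost everywhere, which is nonincreasing in $v$. Integrating over $r$ proves (a).

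**(b)** Let $\mu_0=\frac12\mathbb E[v\,\mathbf 1\{v>1\}]$. For $r\le1$, the bands contribute $\mu_0+\sigma r+\frac a4\sum_k\pi_k\psi_k(r)$. This gives the formula for $\mu-\mu^0$.

Adding the low values, we get $\mu^0(r)=\mu_0+r/2$ on $[0,1/2]$ and $\mu^0(r)=\mu_0+1/4$ on $[1/2,1]$. For $r>1$,
$$\mu^0(r)\le rD(r)+\mu_0+\sigma<\mu_0+1/4.$$

**(c)** Revealing the band can only increase the divergence. Low values give identical observations in the two instances.

In band $k$, the null bid is uniform on an interval of length $2^{k-1}-ar$. The perturbed bid has the same range. It puts mass $1/2$ uniformly on each of two pieces of relative lengths $(1\pm\tau)/2$, where
$$\tau=\frac{a\psi_k(r)}{2^{k-1}-ar}\le4a2^{-k}\psi_k(r)\le\frac12.$$
The conditional divergence is $\sum_\pm\frac{1\pm\tau}2\ln(1\pm\tau)\le\tau^2$. Multiplying by $\pi_k$ and summing proves (c). ∎

### B.2 Proof of Theorem 3.2

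Assume $\varepsilon\le2^{-16}$. In cases (D) and (B), take $\mathcal K=\{2,\dots,L+1\}$ with
$$L=\big\lfloor\log_2\min\{H/4,\,2^{-15}/\varepsilon\}\big\rfloor=\Theta(\Lambda).$$
In case (M), take the single band $k=\lfloor\log_2H\rfloor-1$.

Let $w=256\varepsilon/(aL)$. In every case, $2^kw\le1/64$ for all $k\in\mathcal K$. For $z$ uniform on $[5/8,7/8]$, define instance $z$ by
$$\psi_k(r)=(2^kw-|r-z|)^+.$$

By Lemma 3.1(b), its revenue at $z$ is $\max\mu^0+aLw/128=\max\mu^0+2\varepsilon$. At reserves farther than $1/64$ from $z$, including all reserves above $1$, its bids are those of the null instance. A successful algorithm must therefore output $\hat r$ with $|\hat r-z|\le1/64$. When it runs on the null instance, this event has probability at most $1/8$, averaged over $z$.

For every $r$, we have $\mathbb E_z\psi_k(r)^2\le\frac83(2^kw)^3$. Let $P_0$ and $P_z$ be the laws of the transcript of $N$ auctions. Under $P_0$, the chosen reserves do not depend on $z$. The chain rule and Lemma 3.1(c) give
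$$\mathbb E_z\,\mathrm{KL}(P_0\|P_z)\le\tfrac43Na^2Lw^3.$$
By Pinsker's and Jensen's inequalities,
$$\tfrac23\le\tfrac18+\sqrt{\tfrac23Na^2Lw^3}.$$
Hence $N=\Omega(aL^2\varepsilon^{-3})$. The factor $aL^2$ equals $L$ in case (D), equals $L^2$ in case (B), and is $\Theta(H)$ in case (M). ∎

### B.3 Proof of Lemma 4.1

Fix $r<r'$ and let $\Delta(v)=e(r,v)-e(r',v)$. For $v\le r'$, we have $\Delta(v)=e(r,v)$, which is nondecreasing and at most $r'-r$. For $v\ge r'$, the quantity $\Delta(v)$ is $r'-r$ minus the response. Thus bounded sensitivity gives
$$0\le\Delta(v)\le r'-r,\tag{5}$$
and under diminishing sensitivity $\Delta$ is also nondecreasing. By (5), $E$ is nonincreasing and $1$-Lipschitz.

Capping changes the sample mean by at most $2H/n$. Therefore $\sum_{j\le k}E_j=\mathbb E\,W_{2^k}\to E$.

Let $n=2^k$. Let $t$ be the third largest value in the batch, and let $t_i\le t$ be the third largest in the half containing auction $i$. Then
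$$2^kY_k(r)=\sum_i\big[e(r,\min\{v_i,t\})-e(r,\min\{v_i,t_i\})\big].\tag{6}$$
Only indices with $v_i>t_i$ contribute, and there are at most two in each half. Hence $0\le Y_k\le4t/n$.

By (1), $\Pr[t>ny]\le\binom n3(ny)^{-3}\le y^{-3}$. It follows that $\mathbb E(t/n)^2\le3$, which completes (a).

Now use the same values at $r$ and $r'$. The difference $2^k(Y_k(r)-Y_k(r'))$ is the sum in (6) with $\Delta$ in place of $e(r,\cdot)$. By (5), its absolute value is at most $4(r'-r)$. This proves (b).

If $\Delta$ is nondecreasing, each contributing term lies in $[0,\Delta(t)-\Delta(t_i)]$. Let $d_k\in[0,r'-r]$ be the expectation of $\Delta$ at the third largest of $2^k$ values. Then
$$0\le2^k\big(E_k(r)-E_k(r')\big)\le4(d_k-d_{k-1}).$$
Summing over $k$ proves (c). ∎

### B.4 Proof of Theorem 4.2

Write $x=n\delta^2$.

**Upper bound.** The target lies in $[-1,0]$, so the estimate $0$ has squared error at most $1$. By (1), $\mathbb Ev^2\le2H$, so sample means give error at most $4H/x$.

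For $x\ge1$, choose $k\ge0$ with $2^k\le x^{1/3}<2^{k+1}$. At each reserve, average $W_{2^k}$ over $\lfloor n/2^k\rfloor$ batches. The statistic $W_{2^k}$ is a sum over $j\le k$ of averages of $2^{k-j}$ independent copies of $Y_j$. Its standard deviation is therefore at most $\sqrt{48}\sum_{j\le k}2^{-(k-j)/2}=O(1)$.

The resulting difference quotient has variance $O(2^k/x)$. By Lemma 4.1(b), its bias is at most $4\cdot2^{-k}$. Its mean squared error is $O(x^{-2/3})$.

**Lower bound.** Use case (D) with one band $k$, and set
$$\psi_k(r)=\theta\min\{(r-r^-)^+,\delta\},\qquad\theta=\tfrac12\min\{1,\sqrt{8^k/x}\}.$$
By Lemma 3.1, the target differs from its null value by $\theta2^{-k}/128$. The divergence between the two samples is at most $\theta^2x/(2\cdot8^k)\le1/8$.

The two-point testing bound gives mean squared error $\Omega(\min\{4^{-k},2^k/x\})$. Choose the integer $k\in[2,\log_2H-1]$ closest to $\frac13\log_2x$. This gives the claimed bound in all three ranges of $x$. ∎

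### B.5 Proofs of Lemmas 5.1 and 5.2

All windows below have length at least $\eta/(C_Bm^2)\ge\eta_0/(C_BK^2)$. Since $K\le\log_2(1/\eta_0)$, this exceeds $\eta_0^2$ for small $\varepsilon$. All densities are multiples of $\eta_0^{-3}$. The reads are therefore valid.

*Proof of Lemma 5.1.* For level $k=h'-j$, let $\gamma_j$ be the largest power of two that is at most $\gamma/(50(j+1)^2)$. Let $J$ be the dyadic interval of length $2^k\gamma_j$ containing the evaluation point.

By (3) and Lemma 4.1(b), $\hat E_k(J,\gamma_j^{-3})$ has variance at most $48\gamma_j^2$, and its mean is within $4\gamma_j$ of $E_k$ throughout $J$. By Chebyshev's inequality, its error on $J$ exceeds $18\gamma_j$ with probability less than $1/4$.

Take the median of this estimate over $\nu$ subtables. The failure probability falls to $e^{-\nu/8}$, and all $\nu$ estimates come from a single read of $J$ at density $\nu\gamma_j^{-3}$. Let $\tilde G$ be the sum of these medians over $k$.

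There are at most $C_Bm^32^m$ relevant windows in $I$. With $\nu=C_Bm$, all medians are therefore accurate except with probability $1/(100B)$. On that event, the error is at most $18\sum_j\gamma_j\le\gamma$. One evaluation costs
$$\sum_j\nu^2\gamma_j^{-5}2^{h'-j}\le C_Bm^2\gamma^{-5}2^{h'},$$
because $\sum_j(j+1)^{10}2^{-j}<\infty$. ∎

*Proof of Lemma 5.2.* Read $I$ and its left neighbor of equal length at density $\lambda=m^p\kappa^{-3}$. This has the stated cost. Set
$$\hat T(x)=\sum_{\ell'<k\le h}\hat E_k(J_k(x),\lambda),$$
with windows chosen as follows.

If $p=2$, let $\kappa'\in(\kappa/(2m),\kappa/m]$ be a power of two. Let $J_k(x)$ be the dyadic interval of length $2^k\kappa'$ containing $x$. By Lemma 4.1(b), the total bias has absolute value at most $4\kappa$.

If $p=1$, let $J_k(x)$ be the dyadic interval of length $2^k\kappa$ immediately to the left of the one containing $x$. By Lemma 4.1(c), the bias at level $k$ lies in
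$$\big[0,\ E_k(x-2^{k+1}\kappa)-E_k(x)\big].$$
Write $I=[x_0,x_0+|I|)$, and note that $2^{k+1}\kappa\le|I|$. The integral of the total bias over $I$ is at most
$$\sum_k2^{k+1}\kappa\,\big(E_k(x_0-|I|)-E_k(x_0+|I|)\big)\le16\kappa|I|.$$
So the bias is nonnegative everywhere and has average at most $16\kappa$.

In both cases, (3) bounds the variance of each summand by $V=96\kappa^2/m$. For $k<k'$, at most a fraction $2^{k-k'}$ of the sites of $J_{k'}(x)$ lie in $J_k(x)$. Their contribution to the level-$k'$ estimate has variance at most $2^{k-k'}V$. The remaining contribution is independent of the level-$k$ estimate. Hence the covariance of the two estimates is at most $2^{-(k'-k)/2}V$.

Summing gives $\operatorname{Var}\hat T(x)\le6mV=(24\kappa)^2$. Together with the bias bounds, this proves (a) and (b). ∎

### B.6 Proof of Proposition 5.3

We induct on $m$. In the base case, $\tilde G$ involves at most $C_B$ windows, so reading all of them costs at most $C_B\eta^{-6}|I|$. The output has error at most $2\gamma$ unless the event in Lemma 5.1 occurs. Take $\beta$ to be the indicator of that event.

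Now suppose $m\ge12B\log_2B$, and write $m_i=\ell_i-\ell_{i-1}\le2m/B$. The recursive tasks are valid, since $B\ge256$ gives $\gamma/m_i^2\ge\eta/m^2$. We have $M_B=64$. For $i<B$, the number $M_i\ge2^{m/(2B)}\ge B^6$ is a power of two, so $qM_i$ is a positive integer.

**Cost.** At each stage, coarse calls cover total length at most $|I|$, and fine calls cover at most $q|I|$. Running on $R$ subtables multiplies cost by $R^3$. Since $q\gamma^{-6}=\alpha^{-6}$, all recursive calls together cost at most
$$B\cdot2R^3A\,(2m/B)^{2p}\alpha^{-6}|I|\le\frac{8\cdot64^6R^3}B\,Am^{2p}\eta^{-6}|I|\le\tfrac12Am^{2p}\eta^{-6}|I|.$$

The number of evaluations of $\tilde G_i$ is at most $C_B$ times the number $|I|/(2^{\ell_i}\gamma)$ of fine cells. By Lemmas 5.1 and 5.2, all remaining work costs at most $C_Bm^{2p}\eta^{-6}|I|$. Taking $A$ to be at least twice this constant, and at least the base-case constant, closes the induction.

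**Bad events.** Let $z_0=r^*$, and let $z_i$ be the left endpoint of the stage-$i$ fine cell containing $r^*$. Let $J_i^*$ be the stage-$i$ coarse cell containing $r^*$. These objects are deterministic. By dyadic nesting, $z_{i-1}$ lies in both the fine and the coarse stage-$i$ cell containing $r^*$.

Put $\xi_i(J)=\hat T_i(u_J)-T_i(u_J)$. At stage $i$, the bad events are:

1. $\sup_I|\tilde G_i-G_i|>\gamma$.
2. We have $z_{i-1}\in S_{i-1}$, and all $R$ runs on $J_i^*$ miss their precision relative to $z_{i-1}$.
3. The same occurs for the runs on the fine cell containing $r^*$, if they are performed.
4. $\xi_i(J_i^*)<-\alpha$.
5. Exactly $qM_i$ cells are kept, and the randomly chosen one has $\xi_i(J)>\alpha$.

Given the table, we bound the probability of each event by a quantity that does not depend on the input and has expectation at most $1/(100B)$.

For events 1 and 4, this follows from Lemma 5.1 and from Lemma 5.2(a) with Markov's inequality.

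For events 2 and 3, condition also on all earlier coins. The input of the recursive calls is then fixed, and their coins are independent. By induction, all $R$ runs fail with probability at most $\prod_{j\le R}\beta'(\omega_j)$. Here $\omega_j$ is the $j$th subtable, and $\beta'$ is the function for the recursive task with target $z_{i-1}$. The subtables are independent, so this product has expectation at most $10^{-R}\le1/(100B)$.

For event 5, condition on everything before the random choice. Its probability is at most $\#\{J:\xi_i(J)>\alpha\}/(qM_i)$, where the count is over all coarse cells. Averaged over the points $u_J$, this depends only on the table. By Lemma 5.2(b), its expectation is at most $40\kappa/(q\alpha)\le1/(100B)$.

Let $\beta$ be the sum of these at most $5B$ bounds. Then $\mathbb E\beta\le1/20$. It remains to show that the output is accurate when no bad event occurs.

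**Accuracy.** Define $f_i=c_i+T_i$ on $S_i$, where $T_0=E_{(\ell,h]}$. Thus $f_0=f$ and $f_{i-1}=c_{i-1}+G_i+T_i$. By Lemma 4.1(b), $T_i$ varies by at most $4\alpha$ on a coarse cell and at most $4\gamma$ on a fine cell.

In Step 4, we therefore have $|f_i(z)-f_{i-1}(y)|\le5\gamma$. By induction on $i$,
$$|f_i(z)-f(\rho_i(z))|\le5i\gamma\le5\alpha\qquad(z\in S_i).\tag{7}$$

Suppose $z_{i-1}\in S_{i-1}$, and Best is called with precision $\theta\in\{\alpha,\gamma\}$ on the cell containing it. One of the runs loses at most $\theta$. Selection by $\tilde G_i$ loses at most $2\gamma$, and variation of $T_i$ loses at most $4\theta$. So the output $y$ satisfies
$$f_{i-1}(y)\ge f_{i-1}(z_{i-1})-7\theta.\tag{8}$$
If $J_i^*$ is kept, it follows that $z_i\in S_i$ and $f_i(z_i)\ge f_{i-1}(z_{i-1})-12\gamma$.

Let $i<B$ be the first stage at which $J_i^*$ is not kept, or let $i=B$ if there is none. Then $f_{i-1}(z_{i-1})\ge f(r^*)-12\alpha$. By (8),
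$$f_{i-1}(x_{J_i^*})\ge f(r^*)-19\alpha.$$
If $i=B$, then (7) gives a finalist of value at least $f(r^*)-24\alpha$.

If $i<B$, exactly $qM_i$ cells are kept, and each scores at least as high as $J_i^*$. The score of any scored cell $J$ is within $\gamma+4\alpha\le5\alpha$ of $f_{i-1}(x_J)+\xi_i(J)$. Since events 4 and 5 do not occur, the randomly chosen cell satisfies
$$f_{i-1}(x_J)\ge f_{i-1}(x_{J_i^*})-12\alpha.$$
By (7), its finalist has value at least $f(r^*)-36\alpha$.

The last selection loses at most $2B\gamma=2\alpha$. In either case, $f(\hat r)\ge f(r^*)-38\alpha>f(r^*)-\eta$. ∎

### B.7 Proof of Theorem 5.4

Since $E$ is nonincreasing, no reserve above the monopoly price earns more than the monopoly price does. Also, $\mu(r-d)\ge\mu(r)-d$ for $0\le d\le r$. Hence the grid $\eta_0\mathbb Z\cap[0,1)$ contains a point $r^*$ with $\mu(r^*)\ge\sup\mu-\eta_0$.

Partition $[0,1)$ into $n_0=1/(2^K\eta_0)$ dyadic intervals, each containing $2^K$ grid points. Let $I^*$ be the one containing $r^*$.

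**Demand.** Run $O(K\eta_0^{-2})$ auctions at each grid point, and let $c(r)$ be $r$ times the observed sale frequency. This uses $O(K\eta_0^{-3})$ auctions. By Hoeffding's inequality, with probability at least $0.95$ we have $|c(r)-rD(r)|\le\eta_0$ at all grid points of $I^*$.

**One candidate per interval.** On each interval $I$, run Search$(0,K,\eta_0,I)$ with its grid points and the function $c$. The total cost is at most $AK^{2p}\eta_0^{-6}$. By (4), this uses $O(K^p\eta_0^{-3})$ auctions.

The omitted levels $E_{(K,\infty]}$ vary by at most $4\eta_0$ on $I^*$. By Proposition 5.3, with probability at least $0.85$, the candidate from $I^*$ has revenue at least $\mu(r^*)-7\eta_0$.

**Choosing a candidate.** If $n_0=1$, we are done. Otherwise $2^K\ge H$, so $n_0\le1/(H\eta_0)$. Bids lie in $[0,H]$ and have second moment at most $2H$. By Bernstein's inequality, $O(H\theta^{-2}\log(1/\zeta))$ fresh auctions estimate a candidate's revenue to within $\theta\le1$, except with probability $\zeta$.

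We apply median elimination [14]. In round $j\ge1$, estimate every remaining candidate with $\theta_j=(\eta_0/14)(7/8)^j$ and $\zeta_j=2^{-j}/30$, and discard the worse half.

The best remaining revenue falls by more than $2\theta_j$ only if the best candidate is misestimated or at least half of the candidates are. By Markov's inequality, this has probability at most $3\zeta_j$. With probability at least $0.9$, the total loss is thus at most $2\sum_j\theta_j=\eta_0$. The number of auctions is
$$O\Big(\sum_jn_02^{-j}H\theta_j^{-2}\,j\Big)=O(\eta_0^{-3}).$$

Altogether, the algorithm uses $O(\varepsilon^{-3}\Lambda^p)$ auctions. With probability at least $3/4$, it returns a reserve whose revenue is within $9\eta_0\le\varepsilon$ of optimal. ∎
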